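# A ONE-CONSTRAINT COUNTER EXAMPLE TO A CONJECTURE ON INFEASIBLE INTERIOR-POINT METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iteration bound of Roos's full-Newton step infeasible interior-point algorithm is proportional to a parameter $\bar\kappa(\zeta)$. Roos proved that $\bar\kappa(\zeta)\le\sqrt{2n}$ when $\zeta$ bounds the entries of an optimal primal-dual pair, and conjectured that then $\bar\kappa(\zeta)=1$. Gu and Roos disproved this by showing that the order $\sqrt n$ is attained. We give a shorter proof, using the problem with zero objective and the single equality constraint $x_1-a(x_2+\dots+x_n)=1$, where $n\ge2$ and $a>0$. The lower bound follows from the positivity of one dual slack variable. Already $a=1$ gives $\bar\kappa(1)>\sqrt{n/8}$, and other values of $a$ recover the constants of Gu and Roos.

**Key words.** linear optimization, infeasible interior-point algorithm, full-Newton step method, counter example

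**AMS subject classifications.** 90C05, 90C51

## 1. Introduction

Let $A\in\mathbb R^{m\times n}$ have rank $m$, and let $b\in\mathbb R^m$ and $c\in\mathbb R^n$. These data define the linear optimization problem

$$\min\{c^Tx:\ Ax=b,\ x\ge0\}\tag{P}$$

and its dual

$$\max\{b^Ty:\ A^Ty+s=c,\ s\ge0\}.\tag{D}$$

Suppose that both are feasible. Call $\zeta>0$ *admissible* if $\zeta\ge\|x^*+s^*\|_\infty$ for some optimal solutions $x^*$ and $(y^*,s^*)$. Write $e$ for the all-one vector and $xs$ for the componentwise product of $x$ and $s$.

The algorithm of Roos [2] starts at $(x,y,s)=(\zeta e,0,\zeta e)$. As $\nu$ decreases from $1$ toward $0$, it tracks the solution of

$$\begin{aligned}
Ax&=(1-\nu)b+\nu\zeta Ae, &\qquad x&>0,\\
A^Ty+s&=(1-\nu)c+\nu\zeta e, & s&>0,\\
xs&=\nu\zeta^2e.
\end{aligned}\tag{1.1}$$

For $0<\nu\le1$ the first two lines describe a strictly feasible primal-dual pair ([3, Theorem 5.13], [2, Lemma 3.1]). So (1.1) has exactly one solution, which is a point on the central path of that pair. We call it the *center* at $\nu$. In terms of this center, set

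$$\kappa(\zeta,\nu):=\frac{\sqrt{\|x\|^2+\|s\|^2}}{\zeta\sqrt{2n}},\qquad \bar\kappa(\zeta):=\sup_{0<\nu\le1}\kappa(\zeta,\nu).$$

For admissible $\zeta$, Roos [2] showed that $\bar\kappa(\zeta)\le\sqrt{2n}$, and that the algorithm reaches accuracy $\epsilon$ within

$$16\,\bar\kappa(\zeta)\sqrt n\,\log\frac{\max\{n\zeta^2,\|b-A\zeta e\|,\|c-\zeta e\|\}}{\epsilon}\tag{1.2}$$

inner iterations. Experiments with random problems led him to expect much more.

**Conjecture 1.1** ([2, Conjecture 5.1]). *For every feasible pair (P), (D) and every admissible $\zeta$, one has $\bar\kappa(\zeta)=1$.*

Gu and Roos [1] refuted the conjecture. For each fixed $\nu\in(0,1)$ they constructed problems for which $\zeta=1$ is admissible and $\kappa(1,\nu)$ is approximately

$$K(n,\nu):=\frac{\sqrt{(d+1+\nu)^2+2(n-2)\nu}}{\sqrt{2n}},\qquad d:=(n-1)(1-\sqrt\nu)^2;\tag{1.3}$$

see [1, (2.9)]. This quantity is asymptotic to $(1-\sqrt\nu)^2\sqrt{n/2}$ as $n\to\infty$, and it tends to $\sqrt{n/2}$ as $\nu\to0$. Hence no better general estimate of $\bar\kappa(\zeta)$ can lower the order of (1.2).

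Their proof, the only earlier one known to us, works backward from the center. It eliminates $b$ and $c$ by means of an optimal pair and relaxes the linear equations to an orthogonality relation. It then solves that relation approximately for a small optimal pair, and finally recovers a problem with $n-1$ constraints from an orthogonal complement.

The proof of Theorem 2.1 below needs none of these steps. We write down a problem with one constraint and bound its center without computing it. The only fact taken from the literature is that the center is well defined. The idea of making one coordinate large while the others stay near $\sqrt\nu$ is due to Gu and Roos, as is the normalization $\zeta=1$.

## 2. Counter example

For $n\ge2$ and $a>0$, take

$$A=(1,-a,\dots,-a)\in\mathbb R^{1\times n},\qquad b=1,\qquad c=0.\tag{2.1}$$

The points $x^*=(1,0,\dots,0)^T$ and $(y^*,s^*)=(0,0)$ are feasible and have the same objective value. They are therefore optimal, and $\zeta=1$ is admissible.

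**Theorem 2.1.** *Let $n\ge2$ and $a>0$. For the problem (2.1) and every $\nu\in(0,1]$,*

$$\kappa(1,\nu)>\frac1{\sqrt{2n}}\left[1+(n-1)\,a\left(\frac1{1+a}-\nu\right)\right].\tag{2.2}$$

*Proof.* With the data (2.1) and $\zeta=1$, the linear equations in (1.1) read

$$x_1=1+a\sum_{i=2}^n(x_i-\nu),\qquad s_1=\nu-y,\qquad s_i=\nu+ay\quad(i\ge2).\tag{2.3}$$

Since $s_1>0$, we have $y<\nu$. For $i\ge2$ this gives $s_i<(1+a)\nu$, and so $x_i=\nu/s_i>1/(1+a)$. By the first equation, $x_1$ exceeds the expression in square brackets in (2.2). Finally, $\kappa(1,\nu)\ge x_1/\sqrt{2n}$. ∎

Letting $\nu\to0$ in (2.2), we obtain

$$\bar\kappa(1)\ \ge\ \frac{1+na}{(1+a)\sqrt{2n}}\ >\ \frac a{1+a}\sqrt{\frac n2}.\tag{2.4}$$

For $a=1$ this gives $\bar\kappa(1)>\sqrt{n/8}$. **Thus Conjecture 1.1 is false, and the bound $\bar\kappa(\zeta)\le\sqrt{2n}$ is of the right order.** As $a$ grows, the right-hand side of (2.4) approaches the value $\sqrt{n/2}$ found in [1].

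If instead $\nu\in(0,1)$ is prescribed, take $a=1/\sqrt\nu-1$. Then (2.2) becomes

$$\kappa(1,\nu)\ >\ \frac{1+(n-1)(1-\sqrt\nu)^2}{\sqrt{2n}}\ >\ (1-\sqrt\nu)^2\sqrt{\frac n2}.\tag{2.5}$$

This is the result of Gu and Roos for every fixed $\nu$, with the same leading constant. The three remarks that follow are supplements and are not needed for it.

**Remark 2.2** (other values of $\zeta$). Replacing $b=1$ by any $b=\zeta>0$, and using this $\zeta$ in (1.1), multiplies $x^*$ and the center by $\zeta$. So the same bounds hold for $\kappa(\zeta,\nu)$ and $\bar\kappa(\zeta)$. Every feasible $x$ has $x_1\ge\zeta$, so this $\zeta$ is the smallest admissible value.

**Remark 2.3** (lower-order terms). For all $n\ge2$ and $\nu\in(0,1)$, a suitable $a$ even gives $\kappa(1,\nu)>K(n,\nu)$. To see this we use a center of the shape chosen in [1, (2.7)]. With $d>0$ as in (1.3), let $L>1$ satisfy $L+1/L=d+2$, that is, $(L-1)^2=dL$. Put

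$$a=\frac{L-1}{(n-1)(\sqrt\nu-\nu)},\qquad x_1=L,\quad s_1=\frac\nu L,\quad y=\nu-\frac\nu L,\qquad x_i=s_i=\sqrt\nu\quad(i\ge2).$$

Then $xs=\nu e$, and the first two equations of (2.3) hold by the choice of $a$ and $y$. The remaining ones hold because

$$ay=\frac{\nu d}{(n-1)(\sqrt\nu-\nu)}=\sqrt\nu-\nu.$$

So this point is the center at $\nu$. The claim follows from

$$\|x\|^2+\|s\|^2=(x_1+s_1)^2+2(n-2)\nu,\qquad x_1+s_1=d+2-\frac{1-\nu}L>d+1+\nu.$$

**Remark 2.4** (a nonzero objective). The order $\sqrt n$ does not depend on the choice $c=0$. In (2.1) take $a=1$ and replace $c$ by $(\frac13,0,\dots,0)^T$. Both problems are then strictly feasible, as $x=(n,1,\dots,1)^T$ and $y=\frac16$ show. Their unique optimal solutions are $x^*=(1,0,\dots,0)^T$ and $y^*=\frac13$, $s^*=(0,\frac13,\dots,\frac13)^T$, so $\zeta=1$ is admissible. At $\nu=\frac14$ we have $s_1=\frac12-y>0$. Hence $s_i=\frac14+y<\frac34$ and $x_i>\frac13$ for $i\ge2$. The first equation of (2.3) is unchanged and gives $x_1>1+(n-1)/12$. Therefore $\kappa(1,\frac14)>\frac1{12}\sqrt{n/2}$.

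For illustration, Table 2.1 evaluates the first bound in (2.5) at the values of $n$ and $\nu$ used in the experiments of [1].

| $\nu$ | $a$ | $n=40$ | $n=160$ | $n=640$ |
|---|---|---|---|---|
| $1/4$ | $1$ | 1.20 | 2.27 | 4.49 |
| $1/400$ | $19$ | 4.04 | 8.07 | 16.14 |
| $1/40000$ | $199$ | 4.42 | 8.85 | 17.71 |

**Table 2.1.** *Lower bounds on $\kappa(1,\nu)$ for the problem (2.1), rounded down.*
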